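# The Exact Order of Finite Element Convergence for Viscoplastic Flows with a Smooth Yield Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conforming finite elements of degree $k$ for Bingham ($p=2$) and Herschel–Bulkley ($p>2$) flow in a pipe. Suppose that the flow is smooth on both sides of a smooth, nondegenerate, interior yield curve, and that the triangulations are uniform away from the wall. We prove that the error in $W^{1,p}$ is then exactly of order $\frac{2k}{2k+1}\big(\frac1p+\frac1{p-1}\big)$, which is $3k/(2k+1)$ for Bingham flow. For $p=2$, $k=1$ we also identify the leading term of the error. It contains a layer of width $h^{2/3}$ described by the second Painlevé equation. The same orders hold for plane flows of the same regularity and Taylor–Hood elements with a local Fortin operator.

## 1. Introduction

By Céa's lemma, the conforming finite element solution of a linear elliptic problem is as accurate, up to a constant, as the best approximation from the trial space. For variational inequalities the estimate contains an additional term. Falk [7] introduced it for inequalities of the first kind. Ovcharova [15] carried it over to strongly monotone inequalities of the second kind, with numerical integration of the nonsmooth functional and with the $p$-Laplacian as the model operator. These upper bounds leave open whether the additional term reflects a real loss of accuracy.

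The question is most pressing when the nonsmooth functional acts on the gradient. The classical example is viscoplastic flow in a pipe, where the velocity $u$ minimizes
$$\int_\Omega \Big(\tfrac1p|\nabla v|^p+g|\nabla v|-fv\Big)dx .$$
A *yield curve* separates the rigid zone, where $\nabla u=0$, from the sheared zone. For $p=2$ and linear elements, Glowinski [10, 11] proved the bound $O(h^{1/2})$ for $u\in H^2$. For a circular pipe with constant $f$ he obtained $O(h|\log h|^{1/2})$. First order has since been reached with other discretizations, namely the nonconforming method of Carstensen, Reddy and Schedensack [4] and the mixed methods of Gustafsson and Lederer [12]. We know of no published result giving the true order of the conforming method, even for the circular pipe.

We determine this order for all $p\ge2$ and all degrees $k$. We treat *regular flows* (Definition 3.1), which include Glowinski's example. On triangulations that are uniform away from the wall, every regular flow satisfies
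$$\|u-u_h\|_{1,p}\asymp h^{\frac{2k}{2k+1}\left(\frac1p+\frac1{p-1}\right)}\qquad\text{for all small }h. \tag{1}$$
Standard quadrature of the nonsmooth term is allowed. Unless $(p,k)=(2,1)$, the upper bound holds on all shape-regular meshes. For $p=2$ the lower bound needs only one regular arc of the yield curve that is transversal to the mesh lines.

Thus, in this setting, quadratic elements for Bingham flow converge with order exactly $6/5$, although the interpolant converges with order $3/2$. Céa's lemma fails by a power of $h$ for each such flow. For linear elements, Glowinski's logarithm disappears. The discrete shear rate instead develops a Painlevé layer, and the discrete flow is sheared in a part of the rigid zone whose area is much larger than $h^{2/3}$.

The mechanism is easiest to see for $p=2$. A piecewise polynomial cannot follow a kink across the mesh without turning its gradient, and turning is expensive where the gradient is small. Spreading the kink over a width $\ell$ costs $\ell^3$ in viscous energy and $\ell^2(h/\ell)^{2k}$ in plastic dissipation. The two costs balance at $\ell=h^{2k/(2k+1)}$.

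A related blurring, with exponent $2/3$, was found by Caillaud and Chambolle [3] for a finite difference total variation. Painlevé layers are known from the Thomas–Fermi limit of condensates [8]. We use the quasi-norm of Barrett and Liu [1] and the cancellation on pairs of triangles due to Oganesyan and Rukhovets [14].

## 2. The abstract error estimate

Let $V$ be a normed space, $V_h\subset V$ a finite-dimensional subspace, $f\in V^*$ and $A:V\to V^*$. Let $j_h:V_h\to\mathbb R$ be convex, and let $u_h\in V_h$ satisfy
$$\langle Au_h,v_h-u_h\rangle+j_h(v_h)-j_h(u_h)\ge\langle f,v_h-u_h\rangle\quad\forall v_h\in V_h. \tag{2}$$
Put $\mathcal D(v,w)=\langle Av-Aw,v-w\rangle$. We assume that, for all $v,w,z\in V$,

(i1) $|\langle Aw-Av,z-v\rangle|\le\frac14\mathcal D(z,v)+C_0\mathcal D(w,v)$;

(i2) $\mathcal D(v,w)\ge\varphi(\|v-w\|)$, with a convex function $\varphi:[0,\infty)\to[0,\infty)$.

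Expanding $\mathcal D(z,w)$ around $v$ and using (i1) gives
$$\mathcal D(z,w)\le C\big(\mathcal D(z,v)+\mathcal D(w,v)\big). \tag{3}$$
Let $\|\cdot\|_h$ be the norm of $V_h^*$, and let $\varphi^*$ and $j_h^*$ be the Fenchel conjugates. For $\mu\in V_h^*$ define
$$\mathcal G(v_h,\mu)=j_h(v_h)+j_h^*(\mu)-\langle\mu,v_h\rangle\ge0 .$$

The following variant of [15, Theorem 2.1] leaves the multiplier $\mu$ free, as is customary in duality-based a posteriori estimates. This freedom will remove the logarithm in Section 4.

**Theorem 2.1.** *Under* (i1) *and* (i2), *for all $w\in V$, $v_h\in V_h$ and $\mu\in V_h^*$ with $j_h^*(\mu)<\infty$,*
$$\tfrac12\mathcal D(u_h,v_h)+\mathcal G(u_h,\mu)\le C_0\mathcal D(w,v_h)+\tfrac14\varphi^*\big(4\|f-Aw-\mu\|_h\big)+\mathcal G(v_h,\mu). \tag{4}$$

**Proof.** Inequality (2) can be written as
$$\mathcal D(u_h,v_h)+\mathcal G(u_h,\mu)\le\mathcal G(v_h,\mu)+\langle Aw-Av_h,u_h-v_h\rangle+\langle f-Aw-\mu,u_h-v_h\rangle .$$
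Apply (i1) to the second term on the right. To the third, apply $rt\le\frac14\varphi(t)+\frac14\varphi^*(4r)$ and (i2). □

## 3. Application to the finite element discretization of pipe flow

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $2\le p<\infty$, $g>0$ and $f\in L^\infty(\Omega)$. We take $V=W_0^{1,p}(\Omega)$ with $\|v\|=\|\nabla v\|_{L^p}$, and
$$\langle Av,w\rangle=\int_\Omega S(\nabla v)\cdot\nabla w\,dx,\qquad S(\xi)=|\xi|^{p-2}\xi .$$
Positive constants $c,C$ are independent of $h$, which is always small. The sign $\asymp$ denotes two-sided bounds with such constants. We write
$$b=\frac1{p-1},\quad \ell=h^{2k/(2k+1)},\qquad\text{so that}\quad bp=1+b,\quad (h/\ell)^k=\ell^{1/2}.$$

We use the standard relations (cf. [1])
$$(S(\xi)-S(\xi'))\cdot(\xi-\xi')\asymp|S(\xi)-S(\xi')|\,|\xi-\xi'|\asymp(|\xi|+|\xi-\xi'|)^{p-2}|\xi-\xi'|^2. \tag{5}$$
They give (i2) with $\varphi(t)=ct^p$, and then $\varphi^*(t)=Ct^{1+b}$. They also give (i1), because
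$$(r+x)^{p-2}xy\le\delta(r+y)^{p-2}y^2+\delta^{-1}(r+x)^{p-2}x^2$$
for $r,x,y\ge0$ and $0<\delta<1$. To see this, distinguish $x\le\delta y$ from $x>\delta y$.

The minimizer $u$ is characterized [6] by the existence of a field $\lambda$ with $|\lambda|\le1$ and $\lambda\cdot\nabla u=|\nabla u|$ such that
$$-\operatorname{div}\sigma=f,\qquad \sigma=S(\nabla u)+g\lambda .$$

**Definition 3.1.** The flow is *regular* if there is $\psi\in C^\infty(\overline\Omega)$ with the following properties.

(r1) The set $\Sigma=\{\psi=0\}$ is nonempty and lies in $\Omega$, and $\nabla\psi\ne0$ on $\Sigma$. On $\{\psi<0\}$ we have $\nabla u=0$. On $\{x\in\overline\Omega:\psi>0\}$, $u$ is smooth and $\nabla u\ne0$.

(r2) Near each component of $\Sigma$,
$$u=\text{const}\pm\psi_+^{1+b}/(1+b). \tag{6}$$

(r3) The load $f$ is continuous, and $\lambda$ can be chosen Lipschitz on $\overline\Omega$ and smooth on $\{\psi\le0\}$.

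By (6), the excess stress $|\sigma|-g$ grows linearly with the distance from $\Sigma$ in the sheared zone. The flow in a disc of radius $R_0$ with constant $f>2g/R_0$ is regular, with
$$r_0=2g/f,\qquad\psi=(f/2)^{1/p}(|x|-r_0),\qquad\lambda=-x/\max(|x|,r_0).$$
In the proofs we take the plus sign in (6), the other case being symmetric. Near $\Sigma$ we put $n=\nabla\psi/|\nabla\psi|$ and $\tau=n^\perp$.

Let $V_h\subset V$ be the Lagrange space of degree $k\ge1$ on a shape-regular triangulation of $\Omega$ with diameters $h_T\le h$, and let $I_h$ be the nodal interpolant. Triangles meeting $\partial\Omega$ may be curved. As in [2], their element maps satisfy $|\nabla^iF_T|\le Ch_T^i$ for $1\le i\le k+1$ and $|(\nabla F_T)^{-1}|\le C/h_T$.

We set
$$j_h(v_h)=g\int|\nabla v_h|\,dm_h .$$
Here $m_h$ is Lebesgue measure or, if $k\ge2$, may be the elementwise quadrature given by a fixed reference rule with positive weights that is exact in degree $2k-2$. In both cases $m_h(T)\le C|T|$. On a straight triangle, $\int_T|P|\,dm_h\asymp\int_T|P|\,dx$ for polynomials $P$ of degree at most $k-1$. The Bramble–Hilbert lemma gives, for $z_h\in V_h$,
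$$\Big|\int_TY\cdot\nabla z_h\,(dm_h-dx)\Big|\le Ch^i\|Y\|_{W^{i,\infty}(T)}\|\nabla z_h\|_{L^1(T)},\qquad i=1,2. \tag{7}$$

Finally, $2r|\xi|\le r^2+|\xi|^2$ implies
$$|\xi|-\nu\cdot\xi\le\frac{|\xi-r\nu|^2}{2r}\qquad\text{for }|\nu|=1,\ r>0. \tag{8}$$

**Theorem 3.2.** *If the flow is regular and $(p,k)\ne(2,1)$, then $\mathcal D(u,u_h)\le C\ell^{2+b}$.*

**Proof.** Choose a function $U$ that vanishes for $t\le0$, is smooth with $U'>0$ for $t>0$, and satisfies
$$U(t)=\frac{t^{2k+1}}{2k+1}\ \text{ for small }t>0,\qquad U(t)=\frac{t^{1+b}}{1+b}\ \text{ for }t\ge1 .$$
Define $\tilde u$ by replacing $\psi_+^{1+b}/(1+b)$ in (6) with $\ell^{1+b}U(\psi/\ell)$. Then $\tilde u=u$ outside $\{0<\psi<\ell\}$, and $\nabla\tilde u=|\nabla\tilde u|\lambda$ everywhere.

Put $v_h=I_h\tilde u$ and $E=|\nabla(v_h-\tilde u)|$. Then $E=0$ where $\psi<-Ch$. Since $|U^{(i)}(t)|\le Ct^k$ on $[0,2]$ for $1\le i\le k+1$, the interpolation estimates give
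$$\begin{aligned}
|\nabla\tilde u|&\asymp\ell^b(\psi_+/\ell)^{2k},& E&\le Ch^k\ell^{b-k}\big((\psi_++h)/\ell\big)^k&&\text{if }\psi\le\ell,\\
|\nabla\tilde u|&\asymp\psi^b,& E&\le Ch^k\psi^{b-k}&&\text{if }\psi\ge\ell .
\end{aligned}\tag{9}$$

Let $\langle\mu,z_h\rangle=g\int\lambda\cdot\nabla z_h\,dm_h$, so that $j_h^*(\mu)=0$. Where $\psi\le h$, we bound $|\nabla v_h|-\lambda\cdot\nabla v_h$ by $2E$. Where $\psi>h$, (8) bounds it by $E^2/(2|\nabla\tilde u|)$. In all cases,
$$|\nabla v_h|-\lambda\cdot\nabla v_h\le Ch^{2k}(\ell+|\psi|)^{b-2k}.$$
The right side varies by a bounded factor on each triangle, and $2k-b>1$. Hence
$$\mathcal G(v_h,\mu)\le Ch^{2k}\ell^{1+b-2k}=C\ell^{2+b}.$$

By (5) and (9),
$$\mathcal D(u,v_h)\le C\ell^{1+bp}+Ch^{2k}\int_{\{\psi>\ell\}}\psi^{1+b-2k}dx\le C\ell^{2+b}.$$

The functional $f-Au-\mu$ is a quadrature error. We use (7) with $i=1$ on the triangles meeting $\Sigma$, whose total area is $O(h)$, and with $i=2$ elsewhere. This gives $\|f-Au-\mu\|_h^{1+b}\le Ch^{2+b}$. The result follows from (4) with $w=u$ and from (3). □

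For lower bounds we need meshes that are not fitted to $\Sigma$. Fix a triangle $T_0$ of diameter at most one, with centroid $0$, vertices $a_1,a_2,a_3$ and edge vectors
$$e_1=a_3-a_2,\qquad e_2=a_1-a_3,\qquad e_3=a_2-a_1 .$$
A *lattice* is a conforming triangulation of the plane by translates of $hT_0$ and $-hT_0$. We call the meshes *uniform away from the wall* if they coincide with a lattice at distance greater than $Ch$ from $\partial\Omega$. Write $\Delta_tz(x)=z(x+te_1)-z(x)$.

**Lemma 3.3.** *Let $z$ be continuous and piecewise polynomial of degree $k$ on a lattice. Let $\tau_0$ be a unit vector whose angles with the three lines $\mathbb Re_i$ are bounded below. Then, for almost all $x$,*
$$|\Delta_h^k\nabla z(x)|\le Ch^{-2}\sum_{T\subset B(x,Ch)}\int_T|\tau_0\cdot\nabla z|\,dm_h .$$

**Proof.** Scale to $h=1$, and let $P_T$ be the polynomial that equals $z$ on $T$. For neighbours $T,T'$, the difference $P_T-P_{T'}$ vanishes on a line parallel to some $e_i$. On polynomials of degree at most $k$ vanishing on that line, the map $P\mapsto\tau_0\cdot\nabla P$ is injective. By compactness its inverse is bounded uniformly in $\tau_0$.

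Thus $\nabla(P_T-P_{T'})$ is bounded near $x$ by the asserted right side. Join the triangles containing $x,x+e_1,\dots,x+ke_1$ by a chain of boundedly many neighbours, and use $\Delta_1^k\nabla P_T=0$. □

The next theorem assumes regularity only near one point.

**Theorem 3.4.** *Suppose that* (6) *holds near $x_0\in\Omega$, with $\psi$ smooth, $\psi(x_0)=0$ and $e_i\cdot\nabla\psi(x_0)\ne0$ for $i=1,2,3$. Suppose that the meshes coincide with lattices in a fixed neighbourhood of $x_0$. Then*
$$\mathcal D(u,u_h)\ge c\,\ell^{2+b}.$$
*Moreover, for every $M$ there is $c_M>0$ such that, for small $h$, the bound $\mathcal D(u,u_h)\le M\ell^{2+b}$ implies $\|u-u_h\|^p\ge c_M\ell^{2+b}$.*

**Proof.** The first assertion follows from the second with $M=1$ and from (i2). So assume $\mathcal D:=\mathcal D(u,u_h)\le M\ell^{2+b}$, and let constants depend on $M$.

Take a small disc $B=B(x_0,3\delta)$ on which the hypotheses hold and $|e_i\cdot\nabla\psi|\ge c_1>0$. All integrals below are over subsets of $B$. Replacing $T_0$ by $-T_0$ if necessary, we have $e_1\cdot\nabla\psi\ge c_1$.

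There is a discrete multiplier $\lambda_h$, with $|\lambda_h|\le1$ and $\nabla u_h=|\nabla u_h|\lambda_h$ $m_h$-almost everywhere, such that
$$\int S(\nabla u_h)\cdot\nabla z_h\,dx+g\int\lambda_h\cdot\nabla z_h\,dm_h=\int fz_h\,dx\quad\forall z_h\in V_h. \tag{10}$$

*Step 1: the direction of the discrete gradient.* With $B_\ell=B(x_0,2\delta)\cap\{|\psi|\le\ell\}$, we claim that
$$\int_{B_\ell}|\lambda_h-n|^2dm_h\le C\ell^2. \tag{11}$$

Let $\zeta\in C_c^\infty(B)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B(x_0,2\delta)$. Define $\Psi$ by $\Psi'(s)=(4-s^2)_+^{2k}$ and $\Psi(-2)=0$. Put
$$z_h=I_h\big(\zeta\,\Psi(\psi/\ell)\big),\qquad\varrho=\ell^{-1}\zeta\,\Psi'(\psi/\ell)|\nabla\psi| .$$
For $|s'-s|\le Ch/\ell$ we have $|\Psi^{(k+1)}(s')|\le C(\Psi'(s)^{1/2}+\ell^{1/2})$. Since $h^k\ell^{-k-1}=\ell^{-1/2}$, interpolation gives
$$|\nabla z_h-\varrho n|\le C(\varrho^{1/2}+1).$$
Also $|z_h|\le C$, and $z_h=0$ where $\psi\le-3\ell$. The weight $\varrho$ is at most $C/\ell$ and vanishes where $|\psi|\ge2\ell$. From $|\lambda_h-n|^2\le2(n-\lambda_h)\cdot n$ and Young's inequality we obtain
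$$\frac14\int\varrho|\lambda_h-n|^2dm_h\le\int(n-\lambda_h)\cdot\nabla z_h\,dm_h+C\int_{\{\psi>3\ell\}\cap\operatorname{supp}z_h}|\lambda_h-n|\,dm_h+C\ell. \tag{12}$$

In the last integral, $|\lambda_h-n|\le2|\nabla(u-u_h)|/|\nabla u|$. On the triangles concerned, an inverse estimate gives
$$\|\nabla(u-u_h)\|_{L^\infty(T)}\le C|T|^{-1}\|\nabla(u-u_h)\|_{L^1(T)}+Ch\psi^{b-1}.$$
By (5), $\int\psi_+^{1-b}|\nabla(u-u_h)|^2dx\le C\mathcal D$. The last integral in (12) is therefore at most
$$C\mathcal D^{1/2}\Big(\int_{\{\psi>2\ell\}}\psi^{-1-b}dx\Big)^{1/2}+Ch|\log h|\le C\ell .$$

By (10), $g$ times the first integral on the right of (12) equals
$$\int\big(S(\nabla u_h)-S(\nabla u)\big)\cdot\nabla z_h\,dx+\int\big((S(\nabla u)+gn)\cdot\nabla z_h-fz_h\big)dx+g\int n\cdot\nabla z_h\,(dm_h-dx).$$
The third term is $O(h)$ by (7). The second is $O(\ell)$, because $S(\nabla u)+gn$ is Lipschitz and has divergence $-f$ where $\psi>0$.

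We split the first term. On $\{|\psi|\le3\ell\}$, the integrals of $|\nabla u|^p$ and $|\nabla u_h|^p$ are $O(\ell^{2+b})$. By Hölder's inequality, those of $|S(\nabla u)|$ and $|S(\nabla u_h)|$ are $O(\ell^2)$. As $|\nabla z_h|\le C/\ell$, this strip contributes $O(\ell)$. On $\{\psi>3\ell\}$ we have $|\nabla z_h|\le C$, and (5) bounds the contribution by $C(\mathcal D^{1/2}+\mathcal D^{1/(1+b)})\le C\ell$.

Thus the right side of (12) is $O(\ell)$. Since $\varrho\ge c/\ell$ on $B_\ell$, (11) follows.

*Step 2: comparison of differences.* Let $\theta\in(0,1)$ be small, and put $N=\lfloor\theta\ell/h\rfloor$ and $t=Nh$. For small $h$ we have $t\ge\theta\ell/2\ge h$, and $N^k\le\theta^k\ell^{-1/2}$. The constants below are independent of $\theta$. Suppose that
$$\|u-u_h\|^p\le\theta^p\,t^{2+b}. \tag{13}$$

Let $K$ be the set of $x\in B(x_0,\delta)$ with $-c_1t/2<\psi(x+(k-1)te_1)<0$. Let $K'$ be the union of the triangles within distance $Ct$ of $K$, with $C$ large enough for the shifts below. Then $|K|\asymp|K'|\asymp t$, and $K'\subset B_\ell$ if $\theta$ is small.

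For $x\in K$, the points $x+ite_1$ with $0\le i<k$ lie in the rigid zone, while $\psi(x+kte_1)\ge c_1t/2$. Hence $|\Delta_t^k\nabla u|\ge ct^b$ on $K$. By (13) and Hölder's inequality,
$$\|\Delta_t^k\nabla u_h\|_{L^1(K)}\ge(c-C\theta)\,t^{1+b},\qquad\|\nabla u_h\|_{L^2(K')}\le Ct^{b+1/2}. \tag{14}$$

On the other hand, $\Delta_t^k$ is a sum of $N^k$ translates of $\Delta_h^k$. Apply Lemma 3.3 with $\tau_0=\tau(x)$. On $B(x,Ch)$ we have $|\tau_0\cdot\nabla u_h|\le|\nabla u_h|(|\lambda_h-n|+Ch)$. With (11) and (14) this yields
$$\|\Delta_t^k\nabla u_h\|_{L^1(K)}\le CN^k\int_{K'}|\nabla u_h|\big(|\lambda_h-n|+h\big)dm_h\le CN^kt^{b+1/2}\ell\le C\theta^{k-1/2}t^{1+b}.$$
For a sufficiently small fixed $\theta$, this contradicts (14). So (13) is false, which proves the theorem. □

**Corollary 3.5.** *For a regular flow and meshes that are uniform away from the wall,* (1) *holds for all $p\ge2$ and $k\ge1$.*

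**Proof.** The normal of a closed curve takes every direction, so some $x_0\in\Sigma$ satisfies the hypotheses of Theorem 3.4. Combine that theorem with Theorem 3.2, or with Theorem 4.2 below if $(p,k)=(2,1)$. Finally, $(2+b)/p=1/p+1/(p-1)$. □

For comparison, $|\nabla(u-I_hu)|\le Ch^k(h+|\psi|)^{b-k}$. For $k\ge2$ this gives $\|u-I_hu\|\le Ch^{1/p+1/(p-1)}$, which is smaller than the error (1) by a power of $h$.

## 4. The leading term of the error for linear elements

In this section $p=2$ and $k=1$, so that $h=\ell^{3/2}$.

For a symmetric matrix $H$, define the vector $\Gamma(H)$ by $e_i\cdot\Gamma(H)=-\frac12e_i\cdot Ha_i$ for $i=1,2$. Near $\Sigma$, write $\tau=\tau_1e_1+\tau_2e_2$ and put
$$\alpha=|\nabla\psi|^2,\qquad\kappa=\tau\cdot\Gamma(n\otimes n)=-\tfrac12\sum_{i=1}^2\tau_i(e_i\cdot n)(a_i\cdot n). \tag{15}$$
Since $2|T_0|\tau=\pm\big((e_1\cdot n)e_2-(e_2\cdot n)e_1\big)$, we have
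$$|\kappa|=\frac{|(e_1\cdot n)(e_2\cdot n)(e_3\cdot n)|}{4|T_0|}.$$
Thus $\kappa$ vanishes on $\Sigma$ exactly where $\Sigma$ is tangent to a mesh direction.

By Hastings and McLeod [13] (see also [5]), the Painlevé equation
$$q''=q^3-sq$$
has a positive solution on $\mathbb R$ with
$$q(s)\sim\sqrt2\,\mathrm{Ai}(-s)\quad(s\to-\infty),\qquad q(s)=\sqrt s\,\big(1+O(s^{-3})\big)\quad(s\to+\infty).$$
These relations may be differentiated. In the usual normalization the solution is $q(-s)/\sqrt2$. The function
$$Q(s)=q(s)^2-s_+$$
belongs to $L^1(\mathbb R)\cap L^2(\mathbb R)$. We first truncate this profile.

**Lemma 4.1.** *For $0<\epsilon<1$ there are $R\ge1/\epsilon$ and smooth functions $U,\beta$ on $\mathbb R$ with the following properties.*

*(a) $U=\beta=0$ for $s\le-R$, while $U=s^2/2$ and $\beta=1/s$ for $s\ge R$.*

*(b) For some $s_0$, the function $\omega=U'$ vanishes for $s\le s_0$ and is positive for $s>s_0$.*

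*(c) For $0\le\theta\le1$ put $N_\theta=s+\theta(\beta'/2+\beta^2/4)$ and*
$$J_\theta=\big((N_\theta)_+-\omega\big)^2+2(N_\theta)_-\,\omega+(\omega'-\beta\omega)^2/\omega,$$
*where the last term is zero for $s\le s_0$. Then, with an absolute constant $C$,*
$$\int_{\mathbb R}(\omega-q^2)^2ds\le\epsilon,\qquad\int_{\mathbb R}J_\theta\,ds\le\epsilon+C(1-\theta).$$

**Proof.** Let $\beta_0=2q'/q$ and $U_0(s)=\int_{-\infty}^sq^2$. The differential equation gives
$$s+\beta_0'/2+\beta_0^2/4=q^2,\qquad U_0=q'^2-q^4/2+sq^2 .$$
In particular, $U_0=s^2/2+O(1/s)$ and $\beta_0=1/s+O(s^{-4})$ at $+\infty$. At $-\infty$ we have $\beta_0=O(|s|^{1/2})$.

Let $\eta$ be smooth and nondecreasing, zero exactly on $(-\infty,0]$, and one on $[1,\infty)$. For large $M$ set $R=3M$ and
$$\begin{aligned}
U&=\eta(s+M+1)\,U_0,&\beta&=\eta(3+s/M)\,\beta_0&&(s\le M),\\
U&=U_0+\eta(s/M-1)(s^2/2-U_0),&\beta&=\beta_0+\eta(s/M-1)(1/s-\beta_0)&&(s\ge M).
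\end{aligned}$$
Then (a) and (b) hold. We estimate $J_1$ on four intervals.

- On $[-M,M]$, $\omega=q^2$ and $J_1=0$.
- On $[M,\infty)$, each of $\omega-s$, $N_1-s$ and $\omega'-\beta\omega$ is $O(s^{-2})$, uniformly in $M$.
- On $[-2M,-M]$, $N_1=q^2$. The $C^2$ norm of $\omega$ on $(-\infty,1-M]$ is $O(e^{-M})$. Since $\omega\ge0$, Taylor's formula gives $\omega'^2\le Ce^{-M}\omega$. So $J_1$ is exponentially small.
- On $(-\infty,-2M]$, $J_1=(N_1)_+^2$, which vanishes for $s\le-3M$. The cutoff $\tilde\eta=\eta(3+s/M)$ satisfies $\tilde\eta'^2\le CM^{-2}(1-\tilde\eta)$. Hence
$$N_1\le\tilde\eta q^2-(1-\tilde\eta)|s|+\tilde\eta'\beta_0/2\le q^2+CM^{-2}.$$

Thus $\int J_1$ and $\int(\omega-q^2)^2$ tend to zero as $M\to\infty$, while $\int J_0$ stays bounded. The first two terms of $J_\theta$ add up to $(N_\theta)_+^2-2N_\theta\omega+\omega^2$. So $J_\theta$ is convex in $\theta$, and (c) follows. □

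In a fixed thin tube around $\Sigma$, write $x=y+d\,n(y)$ with $y\in\Sigma$. With the sign of (6), and with $\alpha,\kappa,n$ evaluated at $y$, define
$$L=\Big(\frac{2g\kappa^2h^2}{\alpha}\Big)^{1/3},\qquad Z_h(x)=\pm\,\alpha L\,Q(d/L)\,n .$$
Set $Z_h=0$ where $\kappa=0$ and outside the tube.

**Theorem 4.2.** *Let $p=2$ and $k=1$. Let the flow be regular and the meshes uniform away from the wall. Then, as $h\to0$,*
$$\|\nabla u_h-\nabla I_hu-Z_h\|_{L^2(\Omega)}=o(h), \tag{16}$$
$$\|u-u_h\|^2=\|u-I_hu\|^2+2gh^2\,\|Q\|_{L^2(\mathbb R)}^2\int_\Sigma\alpha\kappa^2\,dy+o(h^2). \tag{17}$$
*In particular $\|u-u_h\|\le Ch$. Moreover,*
$$h^{-2/3}\,\big|\{\nabla u=0,\ \nabla u_h\ne0\}\big|\to\infty. \tag{18}$$

**Proof.** Fix $\epsilon$ and the functions of Lemma 4.1. The symbols $O$ and $o$ may depend on $\epsilon$, but $c$ and $C$ do not.

*Step 1: two lattice identities.* Write a lattice triangle as $T=x_T+\chi hT_0$ with $\chi=\pm1$. Its edge parallel to $e_i$ has midpoint $x_{T,i}=x_T-\chi ha_i/2$. Taylor expansion at these midpoints gives
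$$\nabla I_hv|_T=\nabla v(x_T)+\chi h\,\Gamma(\nabla^2v(x_T))+O\big(h^2\sup\nolimits_T|\nabla^3v|\big). \tag{19}$$

For a continuous field $Y=Y_1e_1+Y_2e_2$, define on the lattice triangles
$$X[Y]|_T=\chi\sum_{i=1}^2Y_i(x_{T,i})\,e_i .$$
Two triangles sharing an edge parallel to $e_i$ have opposite $\chi$ and the same value of $e_i\cdot\nabla z_h$. Their contributions to $\int X[Y]\cdot\nabla z_h$ therefore cancel, and only triangles within distance $Ch$ of the wall remain. If $Y=O(h)$ near the wall, then
$$\int X[Y]\cdot\nabla z_h\,dx=O(h^{3/2})\|z_h\|\qquad\forall z_h\in V_h. \tag{20}$$

*Step 2: the trial pair.* Near $\Sigma$ put
$$\gamma=\big(2g\alpha^2(\kappa^2+\epsilon)\big)^{1/3},\qquad\theta=\frac{\kappa^2}{\kappa^2+\epsilon},\qquad s=\frac{\sqrt\alpha\,\psi}{\ell\gamma},$$
and, with the constant of (6),
$$\tilde u=\text{const}+\frac{\ell^2\gamma^2}{\alpha}U(s),\qquad Y=\frac{h\beta(s)}{\ell\gamma}(I-n\otimes n)\,\Gamma\big(\nabla^2(\psi^2/2)\big).$$
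Away from $\Sigma$ set $\tilde u=u$. Extend $Y$ by zero in the rigid zone, and by $h|\nabla u|^{-1}(I-\lambda\otimes\lambda)\Gamma(\nabla^2u)$ in the sheared zone. By Lemma 4.1(a) the definitions agree where $|s|\ge R$.

Let $v_h=I_h\tilde u$ and $\xi=\nabla v_h$. On lattice triangles put
$$\varsigma=\sigma(x_T)+gX[Y].$$
Call $T$ a *layer triangle* if $|s(x_T)|\le R+1$. Define
$$\tilde\lambda=\begin{cases}\varsigma/\max(g,|\varsigma|)&\text{on layer triangles},\\ \xi/|\xi|&\text{on the other triangles of the sheared zone},\\ \lambda(x_T)&\text{on the other lattice triangles of the rigid zone},\\ \lambda&\text{on the remaining triangles.}\end{cases}$$
Let $\langle\mu,z_h\rangle=g\int\tilde\lambda\cdot\nabla z_h\,dx$. Then $j_h^*(\mu)=0$, and only layer triangles contribute to $\mathcal G(v_h,\mu)$.

We have
$$\langle f-Av_h-\mu,z_h\rangle=\int(\sigma-\xi-g\tilde\lambda)\cdot\nabla z_h\,dx .$$
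Each of the following changes alters this integral by $o(h)\|z_h\|$.

- Omit the non-lattice triangles. They have area $O(h)$, and there $\sigma-\xi-g\tilde\lambda=O(h)$.
- Replace $\sigma$ by $\sigma(x_T)$. Its mean over $T$ differs from $\sigma(x_T)$ by $O(h)$ if $T$ meets $\Sigma$, and by $O(h^2)$ otherwise.
- Replace $\xi$ by $\nabla\tilde u(x_T)+X[h\Gamma(\nabla^2\tilde u)]$. By (19) the $L^2$ error is $O(h^2\ell^{-1/2})$, since $\nabla^3\tilde u$ is $O(1/\ell)$ in the layer and bounded elsewhere.
- Add $X[gY+h\Gamma(\nabla^2\tilde u)]$, using (20).

What remains of $\sigma-\xi-g\tilde\lambda$ is $\rho=\varsigma-g\tilde\lambda-\nabla\tilde u(x_T)$ on the lattice triangles. Theorem 2.1 with $w=v_h$ now gives
$$\|u_h-v_h\|^2\le C\int\Big(|\rho|^2+2g\big(|\xi|-\tilde\lambda\cdot\xi\big)\Big)dx+o(h^2). \tag{21}$$

*Step 3: outside the layer.* In the rigid zone, $\rho=0$. In the sheared zone, $|\nabla u|\asymp\psi\ge cR\epsilon^{1/3}\ell$. By (19) and Taylor's formula, both $\xi/|\xi|-\lambda(x_T)$ and $X[Y]$ differ from $\chi Y(x_T)$ by at most $Ch^2/\psi^2$. So $|\rho|\le Ch^2/\psi^2$, and this region contributes to (21) at most
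$$\frac{Ch^4}{R^3\epsilon\,\ell^3}\le C\epsilon h^2 .$$

*Step 4: inside the layer.* Here all smooth functions are evaluated at $x_T$.

On $\{\psi\ge0\}$ we have $\sigma=\psi\nabla\psi+gn$. On $\{\psi\le0\}$, the difference of these two fields is smooth and vanishes on $\Sigma$, so it equals $\psi\,\Xi$ with $\Xi$ smooth. Its divergence on $\Sigma$ is $\Xi\cdot\nabla\psi$, which is zero because $f$ is continuous. Consequently
$$\sigma\cdot n=g+\ell\gamma s+O(\ell^2),\qquad\sigma\cdot\tau=O(\ell).$$

Next, $Y\cdot n=0$, $\nabla^2Y=O(\ell^{-3/2})$, and
$$Y=\ell^{1/2}\frac{\alpha\kappa}{\gamma}\beta\,\tau+O(\ell^{3/2}),\qquad\nabla Y=\ell^{-1/2}\frac{\alpha^2\kappa}{\gamma^2}\beta'\,\tau\otimes n+O(\ell^{1/2}).$$
Insert this in $X[Y]=\chi Y-\frac h2\sum_i(a_i\cdot\nabla Y_i)e_i+O(\ell^{3/2})$ and use (15). We find
$$\varsigma\cdot n=g+\ell\gamma s+g\ell\Big(\frac{\alpha\kappa}{\gamma}\Big)^2\beta'+O(\ell^{3/2}),\qquad\varsigma\cdot\tau=g\chi\ell^{1/2}\frac{\alpha\kappa}{\gamma}\beta+O(\ell).$$
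Since $2g\alpha^2\kappa^2=\theta\gamma^3$, it follows that
$$|\varsigma|=g+\ell\gamma N_\theta(s)+O(\ell^{3/2}). \tag{22}$$

For the trial function, $\nabla\tilde u=\ell\gamma\omega\,n+O(\ell^2)$, and (19) gives
$$\xi=\ell\gamma\omega\,n+\chi h\alpha\omega'\,\Gamma(n\otimes n)+O(\ell^2). \tag{23}$$
Put $\nu=\varsigma/|\varsigma|$. Then $\varsigma-g\tilde\lambda=(|\varsigma|-g)_+\nu$, and (22), (23) yield
$$\begin{aligned}
|\rho|^2&=\ell^2\gamma^2\big((N_\theta)_+-\omega\big)^2+o(\ell^2),\\
g(|\xi|-\tilde\lambda\cdot\xi)&\le\ell^2\gamma^2(N_\theta)_-\,\omega+g(|\xi|-\nu\cdot\xi)+o(\ell^2).
\end{aligned}$$
Furthermore,
$$\xi\cdot\nu=\ell\gamma\omega+O(h),\qquad\xi\cdot\nu^\perp=\chi h\alpha\kappa(\omega'-\beta\omega)+O(\ell^2).$$
For each $\delta>0$ we therefore have, uniformly for $s\ge s_0+\delta$,
$$g(|\xi|-\nu\cdot\xi)=\ell^2\gamma^2\theta\,\frac{(\omega'-\beta\omega)^2}{4\omega}+o(\ell^2).$$
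For $s\le s_0-\delta$ we have $\xi=0$. In between, $|\xi|-\nu\cdot\xi=O(\ell^2)$ uniformly in $\delta$. This follows from (8) with $r=\ell\gamma\omega+\ell^2$, from (23), and from $\omega'^2=O(\omega)$.

The area element in the layer is $\ell(\gamma/\alpha)(1+o(1))\,ds\,dy$. Let $h\to0$ and then $\delta\to0$. By Lemma 4.1(c), the layer contributes to the integral in (21) at most
$$h^2\int_\Sigma\frac{\gamma^3}{\alpha}\int_{\mathbb R}J_\theta\,ds\,dy+o(h^2)\le C\epsilon h^2+o(h^2),$$
because $\gamma^3(1-\theta)=2g\alpha^2\epsilon$. Altogether,
$$\limsup_{h\to0}h^{-2}\|u_h-I_h\tilde u\|^2\le C\epsilon. \tag{24}$$

*Step 5: conclusion.* The function $\tilde u-u$ has bounded second derivatives and is supported on a set of area $O(\ell)$. So $\|I_h(\tilde u-u)-(\tilde u-u)\|=o(h)$.

In the variables $y$ and $t=d/\ell$, the fields $\ell^{-1}\nabla(\tilde u-u)$ have bounded support and converge uniformly to
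$$\gamma\,\big(\omega-(\cdot)_+\big)(\alpha t/\gamma)\,n .$$
As $\epsilon\to0$, this field tends in $L^2(\Sigma\times\mathbb R)$ to the $h$-independent profile of $\ell^{-1}Z_h$. Here we use Lemma 4.1(c) and the continuity of $r\mapsto rQ(\cdot/r)$ as a map from $[0,\infty)$ to $L^2(\mathbb R)$. Since $\ell^3=h^2$, (24) implies (16).

A change of variables gives
$$\|Z_h\|_{L^2}^2=\|Q\|_{L^2}^2\int_\Sigma\alpha^2L^3\,dy+o(h^2).$$
Also $|\nabla(u-I_hu)|\le Ch$ and $\|Z_h\|_{L^1}\le C\ell^2$, so $\int Z_h\cdot\nabla(u-I_hu)\,dx=o(h^2)$. This proves (17).

Finally, take a closed arc $\Sigma'\subset\Sigma$ on which $\kappa\ne0$, and let $M>0$. Where $d<-h$ in the tube, $\nabla I_hu=0$. By (16), $\ell^{-1}\nabla u_h$ converges in measure on $\Sigma'\times(-M,0)$, and the limit vanishes nowhere because $q>0$. The lower limit in (18) is thus at least $M|\Sigma'|$. As $M$ is arbitrary, (18) follows. □

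## 5. Application to plane incompressible flow

Now let $\Omega$ be a polygon, $p\ge2$ and $V=W^{1,p}_0(\Omega)^2$. Replace $\nabla v$ by the symmetric gradient $\mathcal Ev$ in $A$, in $j_h$ and, by Korn's inequality, in the norm. The velocity $u$ is solenoidal and satisfies
$$-\operatorname{div}\big(S(\mathcal Eu)+g\lambda\big)+\nabla\pi=f,\qquad|\lambda|\le1,\quad\lambda:\mathcal Eu=|\mathcal Eu|,$$
with $\lambda$ symmetric.

We call the flow regular if (r1) and (r3) hold with $\mathcal Eu$ in place of $\nabla u$, the pressure $\pi$ is Lipschitz and smooth up to $\Sigma$ from both sides, and near each component of $\Sigma$
$$u=\text{rigid motion}\pm\nabla^\perp\big(\psi_+^{2+b}\big). \tag{25}$$
Circular flows give examples. Prescribe a smooth shear stress that depends only on the radius, is supported in an annulus inside $\Omega$, and has modulus crossing $g$ transversally.

Let $V_h$ be the space of discretely solenoidal Taylor–Hood velocities of degree $k\ge2$. We assume that there is a local Fortin operator. By this we mean a map $\Pi_h$ from the solenoidal fields in $V\cap W^{k+1,\infty}$ into $V_h$ with
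$$|\nabla(v-\Pi_hv)(x)|\le Ch^k\|\nabla^{k+1}v\|_{L^\infty(\Omega\cap B(x,Ch))}. \tag{26}$$
Girault and Scott [9] construct such operators under a mild condition on the boundary triangles.

**Theorem 5.1.** *For a regular plane flow and under assumption* (26), *the upper bound in* (1) *holds. If the meshes are uniform away from the wall, the lower bound holds as well.*

**Proof.** Choose $U\in C^1(\mathbb R)$, zero for $t\le0$ and smooth with $U''>0$ for $t>0$, such that $U''=t^{2k}$ for small $t>0$ and $U=t^{2+b}$ for $t\ge1$. Replace $\psi_+^{2+b}$ in (25) by $\ell^{2+b}U(\psi/\ell)$. This gives a solenoidal field $\tilde u$. Put $v_h=\Pi_h\tilde u$ and $\langle\mu,z_h\rangle=g\int\lambda:\mathcal Ez_h\,dm_h$.

By (25) and the Lipschitz continuity of $\lambda$, near $\Sigma$ we have
$$\lambda=\pm(n\otimes\tau+\tau\otimes n)/\sqrt2+O(|\psi|). \tag{27}$$
On $\{0<\psi<\ell\}$ it follows that $\mathcal E\tilde u=r\lambda+O(\ell^{1+b})$ with $r\asymp\ell^b(\psi/\ell)^{2k}$. The remainder adds only $O(\ell^{2+b})$ to $\mathcal G(v_h,\mu)$. By (26), the bounds for $E$ in (9) are unchanged.

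The residual $f-Au-\mu$ has the additional term $-\int(\pi-\pi_h)\operatorname{div}z_h\,dx$, where $\pi_h$ is the linear interpolant of $\pi$. It satisfies $\int|\pi-\pi_h|^{1+b}dx\le Ch^{2+b}$. The estimates in the proof of Theorem 3.2, with both terms on the left of (4) retained, now give
$$\mathcal D(u,u_h)+\mathcal G(u_h,\mu)\le C\ell^{2+b}.$$
This is the upper bound. With $\lambda_h=\mathcal Eu_h/|\mathcal Eu_h|$ where $\mathcal Eu_h\ne0$, it also yields
$$\int|\mathcal Eu_h|\,|\lambda_h-\lambda|^2dm_h\le C\ell^{2+b}. \tag{28}$$

For the lower bound, choose $x_0\in\Sigma$ where neither $n$ nor $\tau$ is parallel to any $e_i$. Define $\theta,N,t,K,K'$ as in Step 2 of the proof of Theorem 3.4, and suppose (13). Then (14) holds with $\mathcal Eu_h$ in place of $\nabla u_h$.

Freeze $n_0=n(x)$ and $\tau_0=\tau(x)$. Apply Lemma 3.3 to $u_h\cdot n_0$ in the direction $n_0$, and to $u_h\cdot\tau_0$ in the direction $\tau_0$. The derivatives that occur are the diagonal entries of $\mathcal Eu_h$ in this frame. By (27), they are bounded on $K'\cap B(x,Ch)$ by $C|\mathcal Eu_h|(|\lambda_h-\lambda|+\ell)$. From (28), (14) and the Cauchy–Schwarz inequality,
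$$\|\Delta_t^k\mathcal Eu_h\|_{L^1(K)}\le CN^k\,t^{(1+b)/2}\ell^{1+b/2}\le C\theta^{k-1}t^{1+b}.$$
Since $k\ge2$, this contradicts (14) for a small fixed $\theta$. Hence $\|u-u_h\|^p\ge c\,\ell^{2+b}$. □

Regularity of the flow is a hypothesis in these results. In particular, the upper bounds do not cover yield curves that reach the wall, although Theorem 3.4 applies to any regular transversal arc of such a curve. Since $h/\ell=h^{1/(2k+1)}$ decreases slowly, very fine meshes may be needed to observe the order (1) in computations.

## References

[1] J. W. Barrett, W. B. Liu: Finite element approximation of the p-Laplacian, Math. Comput. 61 (1993) 523–537.

[2] C. Bernardi: Optimal finite-element interpolation on curved domains, SIAM J. Numer. Anal. 26 (1989) 1212–1240.

[3] C. Caillaud, A. Chambolle: Error estimates for finite differences approximations of the total variation, IMA J. Numer. Anal. 43 (2023) 692–736.

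[4] C. Carstensen, B. D. Reddy, M. Schedensack: A natural nonconforming FEM for the Bingham flow problem is quasi-optimal, Numer. Math. 133 (2016) 37–66.

[5] P. Deift, X. Zhou: Asymptotics for the Painlevé II equation, Commun. Pure Appl. Math. 48 (1995) 277–337.

[6] I. Ekeland, R. Témam: Convex Analysis and Variational Problems, North-Holland, Amsterdam (1976).

[7] R. S. Falk: Error estimates for the approximation of a class of variational inequalities, Math. Comput. 28 (1974) 963–971.

[8] C. Gallo, D. Pelinovsky: On the Thomas–Fermi ground state in a harmonic potential, Asymptot. Anal. 73 (2011) 53–96.

[9] V. Girault, L. R. Scott: A quasi-local interpolation operator preserving the discrete divergence, Calcolo 40 (2003) 1–19.

[10] R. Glowinski: Sur l'approximation d'une inéquation variationnelle elliptique de type Bingham, RAIRO Anal. Numér. 10 (1976) 13–30.

[11] R. Glowinski: Numerical Methods for Nonlinear Variational Problems, Springer, New York (1984).

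[12] T. Gustafsson, P. L. Lederer: Mixed finite elements for Bingham flow in a pipe, Numer. Math. 152 (2022) 819–840.

[13] S. P. Hastings, J. B. McLeod: A boundary value problem associated with the second Painlevé transcendent and the Korteweg–de Vries equation, Arch. Ration. Mech. Anal. 73 (1980) 31–51.

[14] L. A. Oganesyan, L. A. Rukhovets: Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary, USSR Comput. Math. Math. Phys. 9(5) (1969) 158–183.

[15] N. Ovcharova: Céa-Falk's error estimate for strongly monotone variational inequalities of the second kind, J. Convex Anal. 19 (2012) 1141–1151.
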